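# Wasserstein Identity Testing at the Sharp Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein identity testing asks whether samples come from a known distribution $p$ or from one at transport distance at least $\varepsilon$ from it. Known upper and lower bounds agree only after $\varepsilon$ is changed by a constant or logarithmic factor. In high dimension, such a change alters the sample complexity exponentially.

We determine the sample complexity for every $p$ on every finite metric space of diameter one, with $\varepsilon$ changed only by a factor $1\pm\delta$. The bounds match up to $\mathrm{poly}(\log(1/\varepsilon),1/\delta)$, uniformly over all spaces, and need no doubling condition. Behind them is a square-root law for every bounded transport cost: testing $p$ takes about the square root of the number of samples that its empirical distribution needs to reach the same radius. For product distributions this gives the exact exponent, which is half a rate–distortion function. Closeness testing behaves differently and can be nearly as hard as learning.

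**Keywords:** Identity Testing, Closeness Testing, Instance Optimality, Wasserstein Distance, Rate–Distortion Theory.

## 1 Introduction

Distribution property testing studies how many samples are needed to decide a question about an unknown distribution. Its basic problem is identity testing. In $L_1$-distance on $k$ points, the worst-case answer is $\Theta(\sqrt k/\varepsilon^2)$ (Paninski, 2008; Valiant and Valiant, 2014), and the latter paper also gives bounds adapted to the known distribution. On large geometric domains, it is natural to replace $L_1$ by a distance that charges little for moving mass a short way.

**Definition 1 (Transport Cost and Wasserstein Distance).** A *cost* on a set $X$ is a function $c:X\times X\to[0,1]$ with $c(x,x)=0$. For distributions $q,p$ on $X$, let
$$T_c(q,p)=\min_{\pi}\sum_{x,y}\pi(x,y)c(x,y),$$
where $\pi$ ranges over the couplings of $q$ and $p$. For a metric $d$, the *Wasserstein distance* is $W=T_d$.

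**Definition 2 (Identity Testing).** A tester knows $X,c,p,\varepsilon$ and receives independent samples from an unknown $q$. It must accept if $q=p$ and reject if $T_c(q,p)\ge\varepsilon$, each with probability at least $2/3$. We call $\varepsilon$ the *radius*, and write $n^*(\varepsilon)$ for the least number of samples that suffices.

**Remark 3.** Throughout, $X$ is finite and metrics have diameter at most $1$. No constant depends on $|X|$. The choice $c=d^r$ covers the Wasserstein distance of any order $r$.

Deng, Li and Wu (2017) studied this problem on general metric spaces. They bounded $n^*$ by the sizes of nets, gave instance-by-instance bounds under a doubling condition on $p$, and asked for the instance-optimal sample complexity without that condition.

Without doubling, constant factors in the radius matter. Their tester uses nets down to scale $\varepsilon/8$, whereas the reduction in their lower bound applies only to scales of at least $\varepsilon$. On the Hamming cube $\{0,1\}^N$, nets at these two scales differ in size by a factor $2^{\Omega(N)}$. To find the sample complexity, or even its exponent, we need upper and lower bounds at essentially the same radius.

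**Testing versus Learning.** Let $\hat p_m$ be the empirical distribution of $m$ samples from $p$, and put
$$m(\varepsilon)=\min\{m\ge1:\ \mathbb E\,T_c(\hat p_m,p)\le\varepsilon\}.$$
About $m(\varepsilon)$ samples suffice for testing, by comparing the empirical distribution with $p$. About $\sqrt{m(\varepsilon)}$ are necessary, because $\hat p_m$ is itself an alternative that looks like $p$ until a sample repeats. Bun, Desai and Ferreira Pinto Jr (2026) prove bounds with such a quadratic gap for general classes of test functions. We show that for transport costs the lower end is the truth.

**The Smoothing Method.** A tester based on nets moves both $p$ and $q$, and so pays for the displacement twice. We move only $q$, using a Markov kernel that leaves $p$ invariant. The kernel comes from averaging the optimal couplings between $\hat p_m$ and $p$. Its displacement under $p$ is exactly the learning error, and its density is at most $m$. A collision statistic can therefore test the smoothed distribution with about $\sqrt m$ samples.

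### 1.1 Main Contributions

Our first result holds for every cost. The symbols $O$ and $\Omega$ hide absolute constants unless stated otherwise.

**Theorem 4 (Square-Root Law).** For every $X,c,p$ and $0<\gamma<\varepsilon\le1$,
$$\tfrac12\sqrt{m(\varepsilon+\gamma)}-\tfrac1\gamma\ \le\ n^*(\varepsilon)\ \le\ O\!\left(\gamma^{-2}\sqrt{m(\varepsilon-\gamma)}\right).$$

For small $\varepsilon$, this leaves a factor polynomial in $1/\varepsilon$. Our main theorem removes that factor for $W$. It uses a slightly wider notion of sample.

**Definition 5 (Weighted Sample).** A *weighted sample* of $p$ is a random distribution $\hat p=\sum_ja_j\delta_{Z_j}$ with $\mathbb E\hat p=p$. Here the finitely many points $Z_j$ are independent, and the weights $a_j>0$ are deterministic and sum to $1$. Its *effective size* is $1/\sum_ja_j^2$.

For real $m\ge1$, let $e(m)$ be the supremum of $\mathbb E\,W(\hat p,p)$ over weighted samples of effective size at least $m$. With $\sup\emptyset=0$, define
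$$\Gamma(\varepsilon)=\frac1\varepsilon+\sup\left\{\frac{\sqrt m\;e(m)^2}{\varepsilon^2}:\ m\ge1,\ e(m)\ge\varepsilon\right\}.$$

**Theorem 6 (Instance-Optimal Sample Complexity).** Let $(X,d)$ have diameter $1$ and let $p$ be any distribution on $X$. Let $0<\varepsilon\le\max_qW(q,p)$, $0<\delta\le1/2$, and $L=\lceil\log_4\frac{16}{\delta\varepsilon}\rceil$. Then
$$\Omega\!\left(\frac{\delta}{L^{7}}\,\Gamma\big((1+\delta)\varepsilon\big)\right)\ \le\ n^*(\varepsilon)\ \le\ O\!\left(\frac{L^5}{\delta^2}\,\Gamma\big((1-\delta)\varepsilon\big)\right).$$

For larger $\varepsilon$ there is nothing to reject. The theorem answers the question of Deng, Li and Wu, up to logarithmic factors and the slack $\delta$. Remark 21 shows that this formula needs some slack.

**Why Weighted Samples?** An adversary may perturb only a light part of $p$. In the discrete metric, let $p$ have one heavy atom and $k$ equal atoms of total mass $4\varepsilon$. Testing needs order $\sqrt k/\varepsilon$ samples, while $\sqrt{m(\varepsilon)}$ has order $\sqrt{k/\varepsilon}$. Resampling only the light atoms gives the right answer.

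The square-root law also identifies the worst case on each space and the exponent in high dimension. Let $P(\rho)$ be the largest size of a set whose pairwise distances all exceed $\rho$.

**Corollary 7 (Worst Case).** For every metric space and $0<2\gamma<\varepsilon\le1$,
$$\tfrac12\sqrt{\gamma P(\varepsilon+2\gamma)}-\tfrac1\gamma\ \le\ \max_p n^*(\varepsilon)\ \le\ O\!\left(\gamma^{-5/2}\sqrt{P(\varepsilon-2\gamma)}\right).$$

**Corollary 8 (Product Distributions).** Let $\mu$ be a distribution on a finite alphabet with cost $c_0$. Let $p=\mu^{\otimes N}$ and $c(x,y)=\frac1N\sum_ic_0(x_i,y_i)$. Define, in nats,
$$R(\varepsilon)=\min\{I(U;V):\ U\sim\mu,\ V\sim\mu,\ \mathbb E\,c_0(U,V)\le\varepsilon\}.$$
For fixed $0<\varepsilon<\mathbb E_{\mu\otimes\mu}\,c_0$ and $N\to\infty$,
$$n^*(\varepsilon)=\exp\!\big(NR(\varepsilon)/2+o(N)\big).$$
For uniformity testing on the Hamming cube, $R(\varepsilon)=\ln2-H(\varepsilon)$, where $H$ is the binary entropy, and the error term is $O_\varepsilon(\log N)$.

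Finally, we consider *closeness testing*. Here the space is known, but both distributions are available only through samples. In $L_1$-distance its exponent is $2/3$. In Wasserstein distance, the exponent depends on the radius.

**Theorem 9 (Closeness Testing).** Fix $0<\gamma<\rho\le1/2$, write $P=P(\rho)$, and let constants depend on $\gamma$.

1. On every space, $O(P)$ samples suffice at radius $\rho+\gamma$.
2. On every space, $O(P^{2/3})$ samples suffice at radius $2\rho+\gamma$.
3. There are spaces with arbitrarily large $P$ on which $\Omega(P/\log^5P)$ samples are necessary at radius $2\rho-\gamma$.

On the spaces in part 3, identity testing needs only $O(\sqrt P)$ samples, even at radius $\rho+\gamma$.

### 1.2 Other Related Work

Do Ba, Nguyen, Nguyen and Rubinfeld (2011) gave multiscale testers on cubes, with a gap exponential in the dimension. Ferreira Pinto Jr and Harms (2023) sharpened these testers. Lee, Kim and Park (2026) determine worst-case separation radii on compact metric spaces up to logarithmic factors, and on cubes of fixed noncritical dimension up to constants. These results do not give the exponent in Corollary 8. The Wasserstein distance on the Hamming cube also underlies the huge object model of Goldreich and Ron (2023).

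In total variation, Canonne (2024) asked for instance-optimal bounds without a constant-factor change of radius. Several recent manuscripts settle that question; see Zhang (2026) and the references there. For the discrete metric, their results are sharper than Theorem 6.

Several of our tools are established ones.

- Collision statistics go back to Goldreich and Ron (2011). We use a kernel version (Gretton et al., 2012), with flattening in the spirit of Diakonikolas and Kane (2016).
- Empirical distributions serve as hard alternatives in Gollakota, Klivans and Kothari (2023).
- Covering numbers that discard some mass come from Dudley (1969); see also Weed and Bach (2019).
- Couplings of bounded density are studied by Korman and McCann (2015).
- The function $R$ arises in source coding with a prescribed output law (Saldi, Linder and Yüksel, 2015).

## 2 Preliminary

Balls $B(x,r)$ are closed, and inequalities between measures are pointwise. For a kernel $K$, we write $qK(y)=\sum_xq(x)K(x,y)$. We use three standard facts.

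- $W(q,p)=\max_f\sum_xf(x)(q(x)-p(x))$, where $f$ ranges over $1$-Lipschitz functions. In particular, $W$ is a norm of $q-p$.
- Changing either argument of $T_c$ by $\eta$ in total variation changes $T_c$ by at most $\eta$.
- If a function of independent variables changes by at most $a_j$ when variable $j$ changes, its variance is at most $\frac14\sum_ja_j^2$. This follows from the Efron–Stein inequality.

**Definition 10.** Let $\mathcal N(r,\tau)$ be the least number of balls of radius $r$ that cover $p$-mass at least $1-\tau$. Let $\Lambda(\varepsilon)$ be the least $\Lambda$ for which some coupling $\pi$ of $p$ with itself has cost at most $\varepsilon$ and satisfies $\pi\le\Lambda\,p\otimes p$.

**Lemma 11.** Let $0\le\pi\le\Lambda\,p\otimes p$ have mass $1-\lambda$, cost at most $\rho$, and marginals $p_1,p_2\le p$. Then $\Lambda(\rho+2\lambda)\le\Lambda+1$.

*Proof.* The measure $(1-\lambda)\pi+(p\otimes p-p_1\otimes p_2)$ has both marginals equal to $p$. Its second summand lies between $0$ and $p\otimes p$ and has mass at most $2\lambda$. ∎

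The following theorem is used only for closeness testing.

**Theorem 12 (Herwig, 1998).** Let $b\ge3$. Every finite graph $G_0$ with no clique of size $b$ is an induced subgraph of a finite graph $G$ with no clique of size $b$, such that every isomorphism between induced subgraphs of $G_0$ extends to an automorphism of $G$.

## 3 Wasserstein Identity Testing

We prove Theorem 4 in the following stronger form.

**Theorem 13.** We have $\Lambda(\varepsilon)\le m(\varepsilon)$ for all $\varepsilon>0$. For $0<\gamma<\varepsilon\le1$,
$$\tfrac12\sqrt{m(\varepsilon+\gamma)}-\tfrac1\gamma\ \le\ n^*(\varepsilon)\ \le\ O\!\left(\gamma^{-2}\sqrt{\Lambda(\varepsilon-\gamma)}\right).$$

### 3.1 The Upper Bound

The first lemma turns a sample into a coupling.

**Lemma 14.** For every weighted sample $\hat p$, there is a coupling $\pi$ of $p$ with itself that has cost $\mathbb E\,T_c(\hat p,p)$ and satisfies
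$$\pi(x,y)\le\Pr[\hat p(x)>0]\;p(y).$$

*Proof.* For each value of $\hat p$, choose an optimal coupling of $\hat p$ and $p$. Its entry at $(x,y)$ is at most $p(y)$, and vanishes if $\hat p(x)=0$. Take the expectation. ∎

Since $\Pr[\hat p_m(x)>0]\le mp(x)$, this proves $\Lambda(\varepsilon)\le m(\varepsilon)$.

The second lemma tests a distribution after it passes through a kernel of bounded density.

**Lemma 15.** For $x\in X$, let $K(x,\cdot)$ be a measure of mass at most $1$ on a finite set $Y$. Suppose that a measure $\nu$ on $Y$ satisfies
$$pK\le\nu,\qquad \nu(Y)\le\tau,\qquad K(x,\cdot)\le\Lambda\nu\ \text{ for all }x.$$
For $0<\eta\le\tau$, a test with $2+O(\tau^{3/2}\Lambda^{1/2}/\eta^2)$ samples accepts if $q=p$ and rejects if $\|qK-pK\|_1\ge\eta$, each with probability at least $0.9$.

*Proof.* Work in $L^2(\nu)$. Put $g_x=K(x,\cdot)/\nu$, $\bar g=pK/\nu$ and $v=(qK-pK)/\nu$. Then $\|\bar g\|^2\le\tau$ and $0\le\langle g_x,g_{x'}\rangle\le\Lambda$. Given samples $X_1,\dots,X_n$ from $q$, compute
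$$Z=\frac1{n(n-1)}\sum_{i\ne j}\langle g_{X_i}-\bar g,\ g_{X_j}-\bar g\rangle .$$
Let $\Sigma$ be the covariance operator of $g_{X_1}$. Expanding around the mean gives
$$\mathbb EZ=\|v\|^2,\qquad \operatorname{Var}Z=\frac{4\langle\Sigma v,v\rangle}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}.$$
Since $0\preceq\Sigma\preceq\mathbb E\,g_{X_1}\otimes g_{X_1}$,
$$\operatorname{tr}\Sigma^2\le\mathbb E\langle g_{X_1},g_{X_2}\rangle^2\le\Lambda\|\bar g+v\|^2\le2\Lambda(\tau+\|v\|^2)=:\kappa^2 .$$

Let $\theta=\eta^2/\tau\le\tau$ and $u=\max\{\theta,\|v\|^2\}$. Then
$$\operatorname{Var}Z\le\frac{4\kappa u}{n}+\frac{4\kappa^2}{n^2},\qquad \frac\kappa u\le\frac{2\sqrt{\Lambda\tau}}\theta.$$
If $n\ge2$ is at least a large multiple of $\sqrt{\Lambda\tau}/\theta$, Chebyshev's inequality gives $|Z-\|v\|^2|<u/2$ with probability at least $0.9$.

Reject when $Z\ge\theta/2$. If $q=p$, then $v=0$. If $\|qK-pK\|_1\ge\eta$, then $\|v\|^2\ge\theta$ by Cauchy–Schwarz. The test is therefore correct in both cases. ∎

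> **Algorithm 1: Smoothing Tester**
>
> **Input:** a coupling $\pi\le\Lambda\,p\otimes p$ of $p$ with itself, of cost at most $\varepsilon-\gamma$, and samples from $q$.
>
> 1. Set $K(x,y)=\pi(x,y)/p(x)$ if $p(x)>0$, and $K(x,\cdot)=p$ otherwise. Set $\bar c(x)=\sum_yK(x,y)c(x,y)$.
> 2. Reject if the sample mean of $\bar c$ is at least $\varepsilon-3\gamma/4$.
> 3. Otherwise, return the answer of Lemma 15 with $\nu=p$, $\tau=1$ and $\eta=\gamma$.

*Proof of the upper bound in Theorem 13.* We have $pK=p$ and $\mathbb E_p\bar c\le\varepsilon-\gamma$. For every $q$,
$$T_c(q,qK)\le\mathbb E_q\bar c. \tag{1}$$
So $T_c(q,p)\ge\varepsilon$ implies that $\mathbb E_q\bar c\ge\varepsilon-\gamma/2$ or $\|qK-p\|_1\ge\gamma$.

Since $0\le\bar c\le1$, its variance is at most its mean. By Chebyshev's inequality, Step 2 distinguishes the first case from $q=p$ with error at most $0.1$, using $O(\varepsilon/\gamma^2)$ samples. Step 3 handles the second case with $O(\sqrt\Lambda/\gamma^2)$ samples. ∎

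### 3.2 The Lower Bound

**Lemma 16.** If a weighted sample has effective size at least $m\ge2/\gamma^2$ and $\mathbb E\,T_c(\hat p,p)\ge\varepsilon+\gamma$, then $n^*(\varepsilon)\ge\sqrt{m/2}$.

*Proof.* The variance of $T_c(\hat p,p)$ is at most $1/(4m)$. Hence $T_c(\hat p,p)\ge\varepsilon$ with probability at least $7/8$, and a tester rejects the random alternative $q=\hat p$ with probability at least $7/12$.

To draw $n$ samples from $\hat p$, draw independent indices $J_1,\dots,J_n$ with law $(a_j)$ and output the points $Z_{J_i}$. Using a fresh copy of $Z_{J_i}$ each time would produce independent samples from $p$. Conditionally on any distinct indices, the two experiments have the same law. Their total variation distance is thus at most $n^2/(2m)$, and it must be at least $7/12-1/3=1/4$. ∎

*Proof of the lower bound in Theorem 13.* Let $m'=m(\varepsilon+\gamma)$. The bound is trivial if $m'<4/\gamma^2$. Otherwise, apply Lemma 16 to $\hat p_{m'-1}$ and use $m'-1\ge m'/2$. ∎

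### 3.3 Nearly Optimal Instance Sample Complexity without the Doubling Condition

We now prove Theorem 6. Smoothing will use up all but a $\delta$ fraction of the radius. Chaining is applied only to what remains, so its constants affect only the sample size.

Put $\gamma=\delta\varepsilon$ and $r_i=4^{-i}$, so that $\gamma/64<r_L\le\gamma/16$. For $1\le i\le L$ and integers $t\ge1$, let $k_{i,t}=\mathcal N(r_i,2^{-t})$ if this number is at least $2$, and $k_{i,t}=0$ otherwise.

The next lemma adapts the tree of nets of Deng, Li and Wu to partial covers.

**Lemma 17.** There are families $\mathcal C_{i,t}$ of subsets of $X$, called cells, with the following properties.

1. For each $i$, all cells of level $i$ are disjoint, and $|\mathcal C_{i,t}|\le k_{i,t}$.
2. The union $U_{i,t}$ of the cells in $\mathcal C_{i,t},\mathcal C_{i,t+1},\dots$ satisfies $p(U_{i,t})\le2^{1-t}$.
3. Every distribution $\mu$ on the support of $p$ satisfies
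$$W(\mu,p)\le4r_L+16\sum_{i=1}^Lr_i\sum_{t\ge1}\sum_{C\in\mathcal C_{i,t}}|\mu(C)-p(C)|. \tag{2}$$

*Proof.* Choose $t^*$ such that $2^{-t^*}$ is smaller than every positive value of $p$. Fix $i$. For $1\le t\le t^*$, let $S_t$ be a set of centers attaining $\mathcal N(r_i,2^{-t})$. Let $t_0$ be the largest such $t$ with $|S_t|=1$. If there is none, put $t_0=0$ and let $S_0$ be any singleton.

List the points of $S_{t_0},S_{t_0+1},\dots,S_{t^*}$ in this order. Let $\phi_i(z)$ be the first listed point within distance $2r_i$ of $z$, or $z$ itself if there is none. Let $\phi_0$ be a constant map. Put $\Phi_i=\phi_i\circ\cdots\circ\phi_L$, and let $\Phi_{L+1}$ be the identity.

For $t_0<t\le t^*$, let $\mathcal C_{i,t}$ consist of the fibers of $\Phi_i$ over the points first listed in $S_t$. All other families are empty. This gives property 1.

We have $d(x,\Phi_{i+1}x)\le\sum_{j>i}2r_j<r_i$. So if $t\ge t_0$ and $x$ is within $r_i$ of $S_t$, then $\Phi_ix\in S_{t_0}\cup\dots\cup S_t$. This gives property 2. It also shows that the cells, together with the fiber over the first listed point, cover the support of $p$. Since $\mu-p$ has total mass zero, the images of $\mu$ and $p$ satisfy
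$$\|\Phi_i\mu-\Phi_ip\|_1\le2\sum_t\sum_{C\in\mathcal C_{i,t}}|\mu(C)-p(C)|.$$

Finally, for a $1$-Lipschitz function $f$, write
$$f(x)-f(\Phi_0x)=[f(x)-f(\Phi_Lx)]+\sum_{i=1}^L\,[f(\Phi_ix)-f(\phi_{i-1}\Phi_ix)].$$
The first bracket is at most $2r_L$ in absolute value. The $i$th summand is a function of $\Phi_ix$ bounded by $8r_i$ in absolute value. Summing against $\mu-p$ proves (2). ∎

Call a distribution *$(\rho,\beta)$-spread* if it gives mass at most $\beta$ to every ball of radius $\rho$.

**Lemma 18.** Let $0<\tau\le1/2$.

1. If $k=\mathcal N(r,\tau)\ge2$, there is an $(r/4,\beta)$-spread distribution $\nu$ with $\tau\nu\le p$, where $\beta=\min\{1/2,\ 2\ln(1/\tau)/k\}$.
2. If $\nu$ is $(\rho,\beta)$-spread, $\beta\le1/2$ and $\tau\nu\le p$, then $e\big(1/(8\beta\tau^2)\big)\ge\tau\rho/2$.

*Proof.* For part 1, we attain each term of the minimum. Greedily remove $k-1$ balls of radius $r$, each time taking one of largest remaining mass. More than $\tau$ mass survives. So at some step the removed fraction of the remaining mass is below $\ln(1/\tau)/(k-1)\le2\ln(1/\tau)/k$. Take $\nu$ to be $p$ conditioned on the set that remains just before that step.

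To attain $1/2$, take $\nu=p$ unless some ball $B(x,r/4)$ has mass above $1/2$. In that case, both this ball and $X\setminus B(x,r)$ have mass above $\tau$, and no ball of radius $r/4$ meets both. Let $\nu$ be the average of the two conditional distributions.

For part 2, draw $\ell=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ points from $\nu$, each with weight $\tau/\ell$. Represent $p-\tau\nu$ exactly by deterministic points with very small weights. The squared weights then sum to at most $8\beta\tau^2$. At least half of $\nu$ lies farther than $\rho$ from the $\ell$ points, so
$$W(\hat p,p)=\tau W(\hat\nu_\ell,\nu)\ge\tau\rho/2.\qquad∎$$

*Proof of the upper bound in Theorem 6.* Write $\Gamma'=\Gamma(\varepsilon-\gamma)$. This is finite, because $e(m)\le\sqrt{|X|/m}$. Set $m=4\Gamma'^2\ge4/\varepsilon^2$. Then
$$e(m)<\varepsilon-\gamma, \tag{3}$$
since otherwise the definition of $\Gamma'$ would give $\Gamma'\ge\sqrt m$.

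Let $\sigma$ be the power of two in $[8\varepsilon,16\varepsilon)$. Define $\tau_i$, $t_i$ and the *tail* $U_i$ by
$$\tau_i=2^{1-t_i}=\min\{1,\sigma/r_i\},\qquad U_i=U_{i,t_i}.$$
Then $\tau_i\ge\varepsilon$, $t_i\le2L$ and $p(U_i)\le\tau_i$. The $\tau_i$ grow by a factor $4$ until they reach $1$, so $p(U_1\cup\dots\cup U_i)\le2\tau_i$.

*The kernel.* We choose a weighted sample that has few points in the tails. Order $X$ by listing $U_1$, then $U_2\setminus U_1$, and so on. Let $F:[0,1]\to X$ be the quantile map of $p$ for this order. Up to a null set, $F^{-1}(U_i)\subset[0,2\tau_i]$.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and cut $[0,1]$ at $2^{-1},\dots,2^{-J}$. Let $M$ be the least power of four with $M\ge(J+1)m$. From each of the $J+1$ intervals $I$, draw $M|I|^2$ independent uniform points; this number is an integer because $M\ge4^J$. Give each point weight $1/(M|I|)$ and apply $F$.

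The result is a weighted sample $\hat p$ of effective size $M/(J+1)\ge m$. Its points have intensity $M|I|$ on $I$, and every interval meeting $[0,2\tau_i]$ has length at most $2\tau_i$. Hence
$$\Pr[\hat p(y)>0]\le2M\tau_i\,p(y)\qquad(y\in U_i).$$
Transpose the coupling from Lemma 14, and define $K$ and $\bar c$ from it as in Algorithm 1. Then $pK=p$, and (3) gives $\mathbb E_p\bar c\le\varepsilon-\gamma$. Moreover,
$$K(x,y)\le2M\tau_i\,p(y)\qquad(x\in X,\ y\in U_i). \tag{4}$$
For $p(x)=0$, this uses $2M\tau_i\ge1$.

Put $\eta_i=\gamma/(128L^2r_i)$, and note that $\eta_i\le\tau_i$.

> **Algorithm 2: Instance Tester**
>
> 1. Run Step 2 of Algorithm 1.
> 2. For each $i$ and each $t<t_i$, test $q=p$ against $\sum_{C\in\mathcal C_{i,t}}|qK(C)-p(C)|\ge\eta_i$.
> 3. For each $i$, test $q=p$ against $\sum_{y\in U_i}|qK(y)-p(y)|\ge\eta_i$.
> 4. Accept if every test accepts.

*Correctness.* Suppose that $W(q,p)\ge\varepsilon$. If $\mathbb E_q\bar c\ge\varepsilon-\gamma/2$, Step 1 detects it. Otherwise, (1) and the triangle inequality give $W(qK,p)\ge\gamma/2$.

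Apply (2) to $qK$, and bound the terms with $t\ge t_i$ by the discrepancy in Step 3. There are at most $2L^2$ discrepancies in Steps 2 and 3. Their sum, with weights $16r_i$, is at least $\gamma/4$. So one of them reaches its threshold $\eta_i$.

*Sample size.* Step 1 needs $O(\varepsilon/\gamma^2)=O(\Gamma'/\delta^2)$ samples.

For Step 3, apply Lemma 15 to the restriction of $K$ to $U_i$, with $\nu=p|_{U_i}$ and the bound (4). Since $r_i\tau_i\le16\varepsilon$ and $M=O(L\Gamma'^2)$, the cost is
$$O\big(\tau_i^2\sqrt M/\eta_i^2\big)=O\big(L^{4.5}\,\Gamma'/\delta^2\big).$$

For Step 2, write $\tau=2^{-t}$ and $k=k_{i,t}$. We may assume $k\ge2$. Apply Lemma 15 to the kernel $K(x,C)$ on $Y=\mathcal C_{i,t}$, with $\nu(C)=p(C)+\tau/k$. Here $\nu(Y)\le3\tau$ and $\Lambda=k/\tau$, so the cost is
$$O\!\left(\frac{\tau\sqrt k}{\eta_i^2}\right)=O\!\left(\frac{L^4}{\delta^2}\cdot\frac{r_i^2\tau\sqrt k}{\varepsilon^2}\right).$$
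Since $t<t_i$, we have $r_i\tau\ge\sigma\ge8\varepsilon$. Lemma 18 gives $e(1/(8\beta\tau^2))\ge r_i\tau/8\ge\varepsilon$ for some $\beta\le4L/k$. The definition of $\Gamma'$ then yields
$$r_i^2\tau\sqrt k/\varepsilon^2=O(\sqrt L\,\Gamma').$$
So Step 2 obeys the same bound as Step 3.

Amplify each test by a majority of $O(\log L)$ runs and take a union bound. Different tests can share their samples, so $O(L^5\Gamma'/\delta^2)$ samples suffice. ∎

For the lower bound we need two more lemmas.

**Lemma 19.** We have $n^*(\varepsilon)\ge1/(6\varepsilon)$. If $e(m)\ge(1+\delta')\varepsilon$ with $0<\delta'\le1$, then $n^*(\varepsilon)\ge\delta'\sqrt m/18$.

*Proof.* Let $\Delta=\max_qW(q,p)$ be attained at $q_0$. Since the diameter is $1$, we have $\Delta\ge1/2$. The distribution $p+(\varepsilon/\Delta)(q_0-p)$ is at Wasserstein distance $\varepsilon$ from $p$, and at total variation distance at most $2\varepsilon$. Thus $2\varepsilon\,n^*(\varepsilon)\ge1/3$.

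If $m\ge8/(\delta'\varepsilon)^2$, apply Lemma 16 with margin $\delta'\varepsilon/2$. Otherwise, $\delta'\sqrt m<3/\varepsilon\le18\,n^*(\varepsilon)$. ∎

The next lemma takes the place of the doubling condition. It uses ball growing (Awerbuch, 1985) to find either separated sets, which support Paninski's perturbation, or a part of $p$ so diffuse that resampling it is hard to detect.

**Lemma 20.** Let $\nu$ be $(\rho,\beta)$-spread with $\tau\nu\le p$. Suppose that $\beta,\tau\le1/2$, $\rho\le1$ and $\tau\rho\ge2000L\varepsilon$. Then
$$n^*(\varepsilon)=\Omega\!\left(\frac{\tau\rho^2}{L^2\varepsilon^2\sqrt\beta}\right).$$

*Proof.* Put $\beta'=2^{-8L}\beta$ and $w=\rho/(128L)$. Start with $A=X$, and repeat the following step while some $x$ has $\nu(A\cap B(x,\rho/2))\ge\beta'$.

Let $A_j=A\cap B(x,\rho/2+jw)$ for $0\le j\le64L$. These sets have mass between $\beta'$ and $\beta$, and $1.1^{64L}>2^{8L}$. So some $j<64L$ satisfies $\nu(A_{j+1})\le1.1\,\nu(A_j)$. Call $A_j$ a *core*, and remove $A_{j+1}$ from $A$.

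When the process stops, distinct cores are more than $w$ apart, and each has $\nu$-mass at most $\beta$.

*Case 1: $\nu(A)\ge1/10$.* The conditional distribution $\nu'=\nu(\cdot\mid A)$ is $(\rho/2,10\beta')$-spread, and $(\tau/10)\nu'\le p$. Lemma 18 gives $e(1/\beta')\ge\tau\rho/40\ge2\varepsilon$. By Lemma 19,
$$n^*(\varepsilon)\ge\frac{16^L}{18\sqrt\beta}\ge\frac1{18\,\varepsilon^2\sqrt\beta},$$
which suffices.

*Case 2: $\nu(A)<1/10$.* The cores have total mass above $0.8$. Merge them greedily into groups of $\nu$-mass between $\beta/2$ and $\beta$, leaving out mass less than $\beta/2$. There are at least $0.55/\beta>1$ groups. We can therefore select groups $G_1,\dots,G_{2h}$ with $h\ge1/(6\beta)$. Each has $p(G_j)\ge b:=\tau\beta/2$.

Let $u=\varepsilon/(wh)$. The hypothesis on $\tau\rho$ ensures that $u\le b$. For $\xi\in\{\pm1\}^h$, define the distribution
$$q_\xi=p+u\sum_{j=1}^h\xi_j\big(p(\cdot\mid G_{2j-1})-p(\cdot\mid G_{2j})\big).$$
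Let $G^-$ be the union of the groups that lose mass. The $1$-Lipschitz function $\min\{w,d(\cdot,G^-)\}$ shows that $W(q_\xi,p)\ge whu=\varepsilon$.

Put $z_j=u^2(1/p(G_{2j-1})+1/p(G_{2j}))\le2u^2/b$. For independent uniform $\xi,\xi'$,
$$1+\chi^2\big(\mathbb E_\xi q_\xi^{\otimes n}\,\|\,p^{\otimes n}\big)=\mathbb E\Big(1+\sum_j\xi_j\xi_j'z_j\Big)^n\le\prod_j\cosh(nz_j)\le e^{2n^2hu^4/b^2}.$$
A tester needs this divergence to be at least $4/9$. Hence
$$n=\Omega\!\left(\frac b{u^2\sqrt h}\right)=\Omega\!\left(\frac{bw^2h^{3/2}}{\varepsilon^2}\right)=\Omega\!\left(\frac{\tau w^2}{\varepsilon^2\sqrt\beta}\right).\qquad∎$$

*Proof of the lower bound in Theorem 6.* Lemma 19 accounts for the term $1/\varepsilon$. Fix $m$ with $s=e(m)\ge(1+\delta)\varepsilon$. We must show that
$$n^*(\varepsilon)=\Omega\big(\delta L^{-7}\sqrt m\,s^2/\varepsilon^2\big).$$
If $s\le2^{21}L^3\varepsilon$, this also follows from Lemma 19. Assume that $s$ is larger.

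Let $\hat p$ have effective size at least $m$. The variances of $\hat p(C)$ over disjoint cells sum to at most $1/m$. By Cauchy–Schwarz and Lemma 17,
$$\mathbb E\sum_{C\in\mathcal C_{i,t}}|\hat p(C)-p(C)|\le\min\big\{\sqrt{k_{i,t}/m},\ 4\cdot2^{-t}\big\}.$$
Insert this into (2) and take the supremum over $\hat p$. The term $4r_L$ and the terms with $t>2L$ contribute at most $26r_L\le s/2$. So there are $i\le L$ and $t\le2L$ such that, with $r=r_i$, $\tau=2^{-t}$ and $k=k_{i,t}$,
$$r\sqrt k\ge\frac{s\sqrt m}{64L^2},\qquad r\tau\ge\frac s{256L^2}.$$
In particular, $k\ge2$ and $\tau r/4\ge2000L\varepsilon$. Lemma 18 supplies a distribution to which Lemma 20 applies, with $\rho=r/4$ and $\beta\le4L/k$. Therefore
$$n^*(\varepsilon)=\Omega\!\left(\frac{r^2\tau\sqrt k}{L^{2.5}\varepsilon^2}\right)=\Omega\!\left(\frac{\sqrt m\,s^2}{L^{6.5}\varepsilon^2}\right).\qquad∎$$

**Remark 21.** The upper bound fails without slack. Let $p$ be uniform on two equal clusters, with distance $1/2$ inside each cluster and distance $1$ between them. If $q$ gives one cluster mass $1/2+b$, then $W(q,p)\le(1+|b|)/2$. Equality holds asymptotically when $q$ occupies a vanishing fraction of the points.

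Thus $e(m)\le1/2+1/(4\sqrt m)$, and $\Gamma(1/2+\eta)=O(1/\eta)$. For large clusters, however, a sparse random alternative with $b=3\eta$ forces the tester to detect the bias of a coin. This takes $\Omega(1/\eta^2)$ samples.

### 3.4 The Worst Case and Product Spaces

**Lemma 22.** For every $p$ on a metric space, $\rho\ge0$ and $0<\gamma\le1$, we have $\Lambda(\rho+\gamma)\le3P(\rho)/\gamma$.

*Proof.* Let $\Lambda=2P(\rho)/\gamma$. Consider symmetric measures $0\le\pi\le\Lambda\,p\otimes p$ that are supported on pairs at distance at most $\rho$ and have marginal at most $p$. Choose one of maximal mass. Let $S$ be the set where its marginal is strictly below $p$.

If $x,y\in S$ and $d(x,y)\le\rho$, maximality forces $\pi(x,y)=\Lambda p(x)p(y)$. Summing over $y$ gives $p(S\cap B(x,\rho))\le1/\Lambda$ for every $x\in S$. The balls around a maximal $\rho$-packing of $S$ cover $S$, so $p(S)\le P(\rho)/\Lambda=\gamma/2$. Thus $\pi$ has mass at least $1-\gamma/2$, and Lemma 11 applies. ∎

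*Proof of Corollary 7.* The upper bound follows from Theorem 13 and Lemma 22.

For the lower bound, we may assume $k=P(\varepsilon+2\gamma)\ge2$, so that $\varepsilon+2\gamma<1$. Let $p$ be uniform on a packing of this size. A coupling $\pi\le\Lambda\,p\otimes p$ has diagonal mass at most $\Lambda/k$, and so has cost at least $(\varepsilon+2\gamma)(1-\Lambda/k)$. Hence $m(\varepsilon+\gamma)\ge\Lambda(\varepsilon+\gamma)\ge\gamma k$. Apply Theorem 13. ∎

*Proof of Corollary 8.* The function $R$ is finite, convex and nonincreasing, hence continuous on $(0,\infty)$. It is positive in the stated range.

Let $(U,V)$ have law $\pi\le\Lambda\,p\otimes p$, with both marginals $p$ and cost at most $\varepsilon$. The coordinates of $U$ are independent, so
$$\ln\Lambda\ge I(U;V)\ge\sum_iI(U_i;V_i)\ge NR(\varepsilon). \tag{5}$$

Conversely, let $\pi_0$ attain $R(\varepsilon-2\gamma)$. Restrict $\pi_0^{\otimes N}$ to the pairs where its density relative to $p\otimes p$ is at most $e^{N(R(\varepsilon-2\gamma)+\gamma)}$. By the law of large numbers, the restriction has mass $1-o(1)$. For large $N$, Lemma 11 gives
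$$\Lambda(\varepsilon-\gamma)\le1+e^{N(R(\varepsilon-2\gamma)+\gamma)}.$$
Apply Theorem 13, and let $N\to\infty$ and then $\gamma\to0$.

For the uniform distribution on $b$ letters with Hamming cost,
$$R(\varepsilon)=\ln b-H(\varepsilon)-\varepsilon\ln(b-1).$$
Fano's inequality gives the lower bound, and the symmetric channel attains it.

On the binary cube, take $\gamma=1/N$ in Theorem 13. Use (5) for the lower bound. For the upper bound, use the coupling that flips a uniformly random set of $j=\lfloor\varepsilon N\rfloor-1$ coordinates. Its density is at most $2^N/\binom Nj=e^{NR(\varepsilon)+O_\varepsilon(\log N)}$. ∎

In $L_1$-distance, the uniform distribution is a hardest instance up to constants. This fails here. For Hamming cost, the function $R$ above is the Gilbert–Varshamov rate, while $P(\varepsilon)$ is the size of the largest code of relative distance above $\varepsilon$. Over $49$ letters, codes exceed that rate on an interval of distances (Tsfasman, Vlăduţ and Zink, 1982). By Corollaries 7 and 8, for such $\varepsilon$ and infinitely many $N$, some distribution is exponentially harder to test than the uniform one.

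## 4 Wasserstein Closeness Testing

### 4.1 The Upper Bounds

*Proof of Theorem 9, parts 1 and 2.* For part 1, compute the distance $Z$ between the two empirical distributions of size $n$. Its variance is at most $1/(2n)$. Under the alternative, $\mathbb EZ\ge\rho+\gamma$ by convexity.

Suppose that both samples $(X_i)$ and $(Y_j)$ come from $p$. Lemma 22 gives a coupling of $p$ with itself that has cost at most $\rho+\gamma/4$ and density $g\le\Lambda=12P/\gamma$ relative to $p\otimes p$. The matrix $g(X_i,Y_j)/n^2$ has the same cost in expectation. Each of its two marginals has expected $L_1$-distance at most $\sqrt{\Lambda/n}$ from the uniform distribution.

Scale down the overfull rows and columns, and match the missing mass arbitrarily, as in Altschuler, Weed and Rigollet (2017). The expected missing mass is at most $3\sqrt{\Lambda/n}$, so
$$\mathbb EZ\le\rho+\gamma/4+3\sqrt{\Lambda/n}.$$
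The threshold $\rho+3\gamma/4$ therefore works with $n=O(P/\gamma^3)$.

For part 2, map every sample to a nearest point of a maximal $\rho$-packing. Under the alternative, the two image distributions are at total variation distance at least $\gamma$. Closeness on $P$ points can be tested at this distance with $O(P^{2/3}\gamma^{-4/3}+P^{1/2}\gamma^{-2})$ samples (Chan et al., 2014). ∎

### 4.2 The Lower Bound

We build a random graph with two sides that are far apart, although small induced subgraphs do not reveal which side their vertices came from. We begin with a moment-matching lemma of the kind used for support size estimation (Wu and Yang, 2019).

**Lemma 23.** Let $0<\alpha\le1/2$, let $\ell\ge1$ be an integer, and put $\zeta=\alpha/(2\ell^2)$. There are distributions $\nu_0$ on $[0,1]$ and $\nu_1$ on $[\zeta,1]$ that have the same first $\ell$ moments and satisfy $\nu_0(\{0\})\ge1-\alpha$.

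*Proof.* Let $f$ be a polynomial of degree at most $\ell$ with $|f|\le1$ on $[\zeta,1]$, and let $M=\max_{[0,1]}|f|$. The Markov brothers' inequality gives $|f'|\le2\ell^2M$ on $[0,1]$. Hence $M\le1+\alpha M$, and $|f(0)|\le1+2\alpha$.

By the Hahn–Banach and Riesz theorems, a signed measure $\lambda$ on $[\zeta,1]$ of norm at most $1+2\alpha$ satisfies $\int f\,d\lambda=f(0)$ for all polynomials of degree at most $\ell$. Its total mass is $1$, so its negative part $\lambda^-$ has mass at most $\alpha$. Normalize $\delta_0+\lambda^-$ and $\lambda^+$ to obtain $\nu_0$ and $\nu_1$. ∎

*Proof of Theorem 9, part 3.* Regard a graph as a metric space in which adjacent vertices are at distance $\rho$ and other distinct vertices are at distance $2\rho$. Then $P(\rho)$ is its independence number. Let $k\to\infty$, and apply Lemma 23 with $\alpha=\gamma/2$ and $\ell=\lceil\ln k\rceil$.

*The random graph.* The graph $G$ has two sides $V_1,V_2$, each a copy of $[k]\times[k^2]$. The first coordinate of a vertex is its *block*. Each vertex independently receives a type $(u,v)$, with law $\nu_1\otimes\nu_0$ on $V_1$ and $\nu_0\otimes\nu_1$ on $V_2$.

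Two vertices with the same block, on either side, are joined independently with probability
$$(uu'+vv')/2,$$
where $(u,v)$ and $(u',v')$ are their types. There are no other edges. Let $q_1,q_2$ be the uniform distributions on $V_1,V_2$.

Within one side of one block, every edge has probability at least $\zeta^2/2$, whatever the types. Let $s=1+\lceil16\zeta^{-2}\ln k\rceil$. The probability that any of these $2k$ parts contains an independent set of size $s$ is at most
$$2k\cdot k^{2s}\,e^{-\zeta^2s(s-1)/4}=o(1).$$
So with probability $1-o(1)$, the independence number is at most $a=2ks=O_\gamma(k\log^5k)$.

No edge joins a vertex of $V_1$ with $v=0$ to a vertex of $V_2$ with $u=0$. With probability $1-o(1)$, each of these two sets fills at least a $1-2\alpha$ fraction of its side. Every coupling of $q_1,q_2$ then puts mass at least $1-4\alpha$ on their product, so
$$W(q_1,q_2)\ge\rho(2-4\alpha)\ge2\rho-\gamma.$$
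Call $G$ *good* if this inequality holds and its independence number is at most $a$.

*The induced subgraph.* Draw $k$ samples from $q_1$, followed by $k$ samples from either $q_1$ or $q_2$. Use the same positions in $[k]\times[k^2]$ for both experiments. Except with probability $2/k+k2^\ell/\ell!=o(1)$, the positions are distinct and no block receives more than $\ell$ of them.

Condition on such positions. Given the types, the probability of any labeled induced subgraph is a polynomial of degree at most $\ell$ in each type coordinate. These coordinates are independent, and their first $\ell$ moments do not depend on the side. So the labeled induced subgraph has the same conditional law in both experiments.

*The ambient space.* A tester knows the space, so it might use more than the induced subgraph. We prevent this by symmetry. Let $X_0$ consist of one copy of every good graph, with all edges between different copies. Its independence number is at most $a$.

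Apply Theorem 12 to the complement of $X_0$, with $b=a+1$, and take complements again. We obtain a graph $X$ containing $X_0$ with $k\le P(\rho)\le a$. Every isomorphism between induced subgraphs of $X_0$ extends to an isometry of $X$.

Suppose that a closeness tester on $X$ uses at most $k$ samples from each distribution. Apply one uniformly random isometry to all samples before running it. The new tester is still correct. On tuples of distinct vertices of $X_0$, its acceptance probability depends only on the labeled induced subgraph.

For every good $G$, this tester accepts $(q_1,q_1)$ with probability at least $2/3$ and $(q_1,q_2)$ with probability at most $1/3$. But $G$ is good with probability $1-o(1)$, and the two laws of the induced subgraph differ by $o(1)$. This is a contradiction for large $k$. Since $k=\Omega_\gamma(P/\log^5P)$, the theorem follows. ∎

## 5 Future Work

We have not optimized the logarithms in Theorem 6, and a characterization up to constants at radius $(1\pm\delta)\varepsilon$ would need a finer argument. For Wasserstein distances of order $r>1$, Theorem 4 keeps the sharp radius but leaves a factor polynomial in $1/\varepsilon$.

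The spaces in Theorem 9 are very large and built for the purpose. It would be interesting to find the exponent of closeness testing on the Hamming cube.
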